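# Beyond Constant Privacy Budgets: The Optimal Single-Report Error of Individual Computation via Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching, nearest-neighbor search and similar tasks need every anonymized report to be accurate on its own. For $n$ shuffled reports from the $d$-dimensional unit ball, Wang et al. showed that the optimal squared error of a report is of order $n^{-2/(d+2)}$, provided that the dimension and the privacy parameters $(\epsilon,\delta)$ are constants. Their Minkowski Response attains this rate. This paper determines the optimal error up to absolute constants for all $n$ and $d$, all $\epsilon>0$, all $\delta\in[0,1/2]$, and every norm. For $\epsilon\le1$, we supply the missing lower bound in $\epsilon$ and $\delta$ and sharpen the upper bound to meet it. For $\epsilon>1$, the optimum passes through three further regimes, and in the first of them it decays essentially as $e^{-2d\epsilon/(d+2)^2}$. A new randomizer, the Nested Minkowski Response, attains the optimum, whereas Minkowski Response can miss it by a factor polynomial in $n$ however it is tuned. We also obtain tight bounds for single-message vector summation whenever the optimal error per report is below an absolute constant.

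## 1 Introduction

A taxi-hailing service needs to know roughly where each passenger is, but it can compute a matching without knowing who the passengers are. The shuffle model of differential privacy (DP) [4, 5, 6] suits such tasks, since it removes the link between users and their randomized reports. Wang et al. [1] formalized this use of shuffling as *Private Individual Computation* (PIC). Utility in PIC is measured by the *single-report error*, the expected squared distance between a user's data and the estimate formed from that user's message.

The main utility result of [1] consists of the lower and upper bounds

$$\tilde\Omega\big(n^{-2/(d+2)}\big)\qquad\text{and}\qquad O\Big(\Big(\frac{\log(1/\delta)}{n\epsilon^2}\Big)^{2/(d+2)}\Big).$$

The lower bound treats $d,\epsilon,\delta$ as constants. The upper bound assumes $\epsilon=O(1)$ and $n>2^{d+7}\log(1/\delta)/(e^\epsilon-1)^2$. The two already differ by an unbounded factor under the usual choice $\delta=n^{-\Theta(1)}$.

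The first challenge in closing the gap lies in the lower bound. The known argument asks whether one small cell of the output space is empty. This test gains only a constant factor as $\epsilon$ and $\delta$ tend to zero, and it does not give the correct exponent for large $\epsilon$.

The second challenge lies in the randomizer. The general amplification bound used in [1] stops at a local budget of about $\log(n/\log(1/\delta))$, so it cannot exploit a large global budget. We show that a better analysis of the same randomizer would not suffice either.

**Our contributions.** Let $\theta=2/(d+2)$, $L=\log(2/\delta)$, $\tau=L/n$ and $A=(e^\epsilon\min\{\epsilon,L\})^{-\theta}$. We prove that the optimal single-report error is, up to absolute constants,

$$
\Psi=\begin{cases}
\min\Big\{1,\Big(\dfrac{\log(2+\epsilon/\delta)}{n(\epsilon+\delta)^2}\Big)^{\theta}\Big\}, & \epsilon\le 1,\\[2mm]
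\tau^{\theta}A^{1-\theta}, & \epsilon>1,\ \tau\le A,\\[1mm]
\min\big\{\sqrt{\tau A},\ e^{-\theta\epsilon}\big\}, & \epsilon>1,\ \tau>A.
\end{cases}\tag{1}
$$

No relation among $n,d,\epsilon,\delta$ is assumed, and the norm is arbitrary. With $\theta=q/(d+q)$, the same formula holds for the $q$-th moment of the distance, for every $q\in[1,2]$. This covers the mean distance used in the experiments of [1].

The upper bound comes from adding a second, wider cap to Minkowski Response. The gain can be polynomial. For planar locations with $\epsilon=\frac12\log n$ and $\delta=n^{-2}$, every tuning of Minkowski Response has error $\Omega(n^{-1/2})$, while the new randomizer attains the optimum $\Theta(n^{-5/8}\log^{1/4}n)$.

The lower bound applies to all randomizers, including those that are not locally private. For large $\epsilon$ it uses a test that looks for a crowded cell and an empty region at the same time.

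**Organization.** Sections 2 and 3 cover earlier work and background. Section 4 defines the problem. Section 5 presents the randomizer and the bounds. Section 6 discusses consequences and limitations, and Section 7 concludes. The longer proofs are in Appendices A and B.

## 2 Related Works

### 2.1 Curator and Local DP Methods

Geng and Viswanath [8] showed that the optimal additive noise for a scalar is a mixture of uniform distributions, with squared error $\Theta(e^{-2\epsilon/3})$ for large $\epsilon$. Minkowski Response [1] achieves $O(e^{-2\epsilon/(d+2)})$ in the local model for large $\epsilon$. This is the last term in (1), so the formula also identifies when shuffling stops helping.

### 2.2 Single-Message Shuffle Model

Balle et al. [2] introduced the privacy blanket and proved that the squared error of real summation is $\Theta_{\epsilon,\delta}(n^{1/3})$. Wang et al. [1] and, concurrently, Asi et al. [3] extended these ideas to vectors. In fixed dimension, the summation bounds of [3] are $O_\delta(n^{d/(d+2)}\epsilon^{-4/(d+2)})$ for $\epsilon<1$, and $\Omega(n^{d/(d+2)})$.

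These three papers are the closest to ours. From [2] we borrow the blanket decomposition, the use of datasets in which all other users hold the same value, and the empty-cell test. From [1] we borrow the cap-shaped randomizer and its debiasing.

For binary summation, Ghazi et al. [9] proved an $\Omega(\log n)$ lower bound for polynomially small $\delta$, and Shvets [11] characterized the limiting minimax risk at fixed $(\epsilon,\delta)$. Takagi and Liew [13, 14] obtained sharp asymptotics for unbiased mean estimation when $\epsilon=O(\sqrt{\log n/n})$ and individual reports are very noisy. They showed that a locally optimal randomizer can lose a constant factor after shuffling. We find a polynomial loss at the other end of the privacy range.

### 2.3 Multi-Message Shuffle Model

Several messages per user allow near-central accuracy for sums [3], also for large $\epsilon$ [10]. These protocols recover an aggregate and do not provide one usable report per user.

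## 3 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and let $\mathbb B_r(x)$ be its closed ball of radius $r$ around $x$. Logarithms are natural. Table 1 lists the notation. For $\delta=0$ we set $M=L=\infty$.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathbb X=\mathbb B_1(0)$ | input domain |
| $\epsilon>0,\ \delta\in[0,1/2]$ | privacy parameters after shuffling |
| $q\in[1,2]$ | exponent of the loss |
| $s=d/q,\ \ \theta=1/(1+s)$ | exponents; $\theta\le 2/3$ and $s\theta=1-\theta$ |
| $M=\log(2+\epsilon/\delta)/(\epsilon+\delta)^2$ | used when $\epsilon\le1$ |
| $L=\log(2/\delta),\ \ \tau=L/n$ | used when $\epsilon>1$ |
| $\ell=\min\{\epsilon,L\},\ \ A=(\ell e^\epsilon)^{-\theta}$ | used when $\epsilon>1$ |
| $\Psi$ | the rate (1), with this $\theta$ |

We always have $\Psi\le1$. When $\epsilon>1$, we have $1\le\ell\le\epsilon$, and therefore

$$e^{-2\epsilon}\le A^{1/\theta}=e^{-\epsilon}/\ell\le e^{-\epsilon},\qquad \Psi\le e^{-\theta\epsilon}.\tag{2}$$

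### 3.1 Privacy Definitions

A randomizer $\mathcal R$ is a Markov kernel from $\mathbb X$ to a measurable message space. The hockey-stick divergence is $D_\epsilon(P\|Q)=\sup_E\{P(E)-e^\epsilon Q(E)\}$. It does not increase under post-processing. The randomizer is locally private with budget $\epsilon_0$, or $\epsilon_0$-LDP, if $D_{\epsilon_0}(\mathcal R(x)\|\mathcal R(x'))=0$ for all $x,x'$.

**Definition 3.1 (Shuffle privacy).** For $X\in\mathbb X^n$, let $\mathcal S\circ\mathcal R(X)$ be a uniformly permuted list of the independent messages $\mathcal R(x_1),\dots,\mathcal R(x_n)$. We call $\mathcal R$ *$(n,\epsilon,\delta)$-private* if $D_\epsilon(\mathcal S\circ\mathcal R(X)\|\mathcal S\circ\mathcal R(X'))\le\delta$ whenever $X$ and $X'$ differ in one entry.

### 3.2 Tail Bounds

Let $N$ be a sum of independent Bernoulli variables with mean $\lambda$. For $0<\eta\le1$ and $m\ge\lambda$, the Chernoff bounds give

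$$\mathbb P[|N-\lambda|\ge\eta\lambda]\le2e^{-\eta^2\lambda/3},\qquad \mathbb P[N\ge m]\le(e\lambda/m)^m.\tag{3}$$

Let $\Phi$ be the standard normal distribution function. Slud's inequality [12] states that for $0<p\le1/2$ and every integer $k$ with $np\le k\le n(1-p)$,

$$\mathbb P[\mathrm{Bin}(n,p)\ge k]\ \ge\ 1-\Phi\Big(\frac{k-np}{\sqrt{np(1-p)}}\Big).\tag{4}$$

## 4 Problem Settings

In the PIC protocol, all users of a group apply the same randomizer and attach a one-time public key to the result. Wang et al. [1] reduce the privacy of this protocol to Definition 3.1, with $n$ the number of uncorrupted users in the group. We therefore study the randomizer alone.

**Definition 4.1 (Optimal single-report error).**

$$\mathsf{Err}(n,d,\epsilon,\delta)=\inf_{\mathcal R,f}\ \sup_{x\in\mathbb X}\ \mathbb E\|f(\mathcal R(x))-x\|^q.$$

Here $\mathcal R$ ranges over all $(n,\epsilon,\delta)$-private randomizers and $f$ over all measurable estimators with values in $\mathbb R^d$.

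The error theorems of [1] concern the Euclidean norm with $q=2$.

## 5 Optimal Randomizers

### 5.1 Inadequacy of a Single Cap

Minkowski Response has a radius $r>0$ and a mixing probability $\gamma\in(0,1)$. It draws $y$ uniformly from the cap $\mathbb B_r(x)$ with probability $1-\gamma$, and from the *blanket* $\mathbb B_{1+r}(0)$ otherwise. It reports $y/(1-\gamma)$.

A large budget should allow a cap so small that it usually contains no message from other users. An adversary deciding between inputs $x$ and $x'$ then has two pieces of evidence: the cap around $x$ is occupied, and the cap around $x'$ is empty. Their contributions to the likelihood ratio multiply. This leads to the following limit, proved in Appendix B.4.

**Theorem 5.1 (Limit of Minkowski Response).** Take the Euclidean norm, $q=2$, $\epsilon>1$ and $\delta\in(0,1/2]$. Every $(n,\epsilon,\delta)$-private Minkowski Response has single-report error at least an absolute constant times

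$$\min\big\{\tau^{2/(d+2)},\ (ne^\epsilon)^{-2/(d+4)},\ e^{-2\epsilon/(d+2)}\big\}.$$

### 5.2 Randomizer Design

We add a rarely used outer cap. If it is wide enough to contain many blanket messages, then a user at $x'$ could have sent any of them. An empty inner cap around $x'$ is then much weaker evidence.

The *Nested Minkowski Response* $\mathcal R_{t,\beta}$ has two parameters. They are *admissible* if either $\beta=0$ and $0<t\le1/4$, or $0<4t\le\beta\le1/4$. Set

$$r=2t^{1/q},\qquad \rho=2(t/\beta)^{1/q},\qquad \mathbb Y=\mathbb B_2(0).$$

On input $x$, the randomizer draws

$$
y\sim\begin{cases}
\mathrm{uniform}(\mathbb B_r(x)) & \text{with probability } 1-\beta-t\quad\text{(inner cap)},\\
\mathrm{uniform}(\mathbb B_\rho(x)) & \text{with probability } \beta\quad\text{(outer cap)},\\
\mathrm{uniform}(\mathbb Y) & \text{with probability } t\quad\text{(blanket)},
\end{cases}
$$

and reports $\tilde x=y/(1-t)$. When $\beta=0$, everything involving the outer cap is omitted.

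Admissibility gives $r\le\rho\le1$, so both caps lie in $\mathbb Y$. Under the uniform probability measure on $\mathbb Y$ they have measures $u=t^s$ and $v=(t/\beta)^s$. The density of $y$ with respect to this measure is

$$h_x=\frac{1-\beta-t}{u}\mathbf 1_{\mathbb B_r(x)}+\frac\beta v\mathbf 1_{\mathbb B_\rho(x)}+t.\tag{5}$$

### 5.3 Analysis of Nested Minkowski Response

**Theorem 5.2 (Local Guarantees).** For admissible parameters, $\mathcal R_{t,\beta}$ is $\log(1+t^{-1/\theta})$-LDP. It is unbiased, and $\mathbb E\|\tilde x-x\|^q\le72t$ for all $x\in\mathbb X$.

*Proof.* By (5), $t\le h_x\le t+1/u$, and $tu=t^{1/\theta}$. This gives local privacy. Balls are centrally symmetric, so $\mathbb Ey=(1-t)x$. Next, $\mathbb E\|y-x\|^q\le r^q+\beta\rho^q+9t\le17t$. Since $\tilde x-x=(y-x+tx)/(1-t)$, the error is at most $(4/3)^2\cdot2\,(17t+t)\le72t$. ∎

Shuffling gives much stronger guarantees, which we prove in Appendix A.1.

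**Theorem 5.3 (Privacy after Shuffling).** Let $(t,\beta)$ be admissible and $\delta\in(0,1/2]$. Then $\mathcal R_{t,\beta}$ is $(n,\epsilon,\delta)$-private under each of the following conditions:

- **(a)** $\epsilon\le1$, $\ \beta=0$, and $nt^{1/\theta}\ge2592M$;
- **(b)** $\epsilon>1$, $\ \beta\ge400A$, and $n\beta(t/\beta)^{1/\theta}\ge400L$;
- **(c)** $\epsilon>1$, $\ n\beta\ge400L$, $\ t^2\ge400A\beta$, and $t\le e^{-\theta\epsilon}$.

Under (b), each outer cap contains many blanket messages. Under (c), blanket messages may be scarce, and the user hides among the outer-cap messages of other users.

We now state the two error bounds. The lower bound holds even on average over the input. Its proof is in Appendix B.

**Theorem 5.4 (Error Lower Bounds).** There is an absolute constant $c_1>0$ such that the following holds for every norm, all $n,d\ge1$, $q\in[1,2]$, $\epsilon>0$ and $\delta\in[0,1/2]$. If $\mathcal R$ is $(n,\epsilon,\delta)$-private, $f$ is any estimator, and $U$ is uniform on $\mathbb X$, then

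$$\mathbb E\|f(\mathcal R(U))-U\|^q\ \ge\ c_1\Psi.$$

The upper bound follows by tuning $(t,\beta)$, as done in Appendix A.2.

**Theorem 5.5 (Error Upper Bounds).** There are absolute constants $c_0,C_1>0$ such that $\mathsf{Err}(n,d,\epsilon,\delta)\le C_1\Psi$ in the same range of parameters. If $\Psi\le c_0$, this bound is attained by a Nested Minkowski Response, which is unbiased.

Together the two theorems give

$$c_1\Psi\ \le\ \mathsf{Err}(n,d,\epsilon,\delta)\ \le\ C_1\Psi.$$

For fixed $d$, $\epsilon\le1$ and $\delta\le\epsilon^2$, the lower bound improves that of [1] by a factor of order $(\log(1/\delta)/\epsilon^2)^{2/(d+2)}$. For $\epsilon>1$ and $\tau\le A$, the upper bound improves on the constant-budget rate $\tau^{2/(d+2)}$ by the factor $(\ell e^\epsilon)^{2d/(d+2)^2}$. Substituting $d=q=2$, $\epsilon=\frac12\log n$ and $\delta=n^{-2}$ into (1) and Theorem 5.1 gives the separation stated in the introduction.

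## 6 Discussions

**Vector summation.** Our bounds also settle the dependence on $\epsilon$ and $\delta$ in the single-message summation problem of [2, 3], in the range where accurate reports are possible.

**Corollary 6.1.** Take the Euclidean norm and $q=2$. Consider estimating $\sum_ix_i$ from $\mathcal S\circ\mathcal R(X)$, where $\mathcal R$ is $(n,\epsilon,\delta)$-private and the analyzer is arbitrary. The minimax mean squared error is at least $c_1n\Psi$. If $\Psi\le c_0$, it is at most $C_1n\Psi$.

*Proof.* For the upper bound, add the independent unbiased reports of Theorem 5.5. For the lower bound, we use the reduction of [2, Lemma 4.1]. Draw the inputs independently and uniformly, and reveal the messages $Y_i$ in their original order. The best estimate is then $\sum_if(Y_i)$, where $f(Y_i)=\mathbb E[x_i\mid Y_i]$. The errors $f(Y_i)-x_i$ are independent and centered. Each has second moment at least $c_1\Psi$ by Theorem 5.4. ∎

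**Loss of anonymity.** If the shuffler fails, Theorem 5.2 still gives a pure local guarantee. That guarantee depends only on $t$, so adding the outer cap does not weaken it.

**Limitations.** The absolute constants are not optimized, and we make no empirical claims. As in [1], users apply a common randomizer independently and send one message each. The lower bound does not cover interactive protocols or user-specific randomizers.

## 7 Conclusion

We determined the optimal single-report error in the shuffle model, up to absolute constants, as a function of the population, the dimension and both privacy parameters. One cap suffices for small budgets but can be polynomially suboptimal for large ones. Two nested caps suffice for all budgets.

## Appendix A. Error Upper Bounds of Nested Minkowski Response

### A.1 Proof of Theorem 5.3

General amplification bounds such as that of [7] use only the local budget, so they cannot detect the outer cap. We analyze the likelihood ratio directly. We work with the messages $y$, since debiasing is post-processing. As $M>0.3$ and $L>1$, each condition implies $n\ge2$, and hence $n-1\ge n/2$.

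**An enlarged view.** Suppose the two datasets differ at user 1, who holds $x$ or $x'$. Declare some of the three branches *concealed*. Let $I\subseteq\{2,\dots,n\}$ be the set of users who take a concealed branch, and let $k=|I|$. As in the blanket argument of [2], give the adversary:

- the set $I$ and the messages of the users in $\{2,\dots,n\}\setminus I$;
- the shuffled list $(y_0,\dots,y_k)$ of the messages of $I\cup\{1\}$.

The actual output is a post-processing of this view. The first item has the same law under both datasets. Conditionally on it, user $i\in I$ has some density $g_i$, and the list has density $\frac1{(k+1)!}\sum_jh_x(y_j)w_j$. Here

$$w_j=\sum_{\pi}\prod_{i\in I}g_i(y_{\pi(i)}),$$

where $\pi$ ranges over the bijections from $I$ to $\{0,\dots,k\}\setminus\{j\}$. The likelihood ratio of the two views is thus

$$\Lambda=\frac{\sum_jh_x(y_j)w_j}{\sum_jh_{x'}(y_j)w_j}.$$

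With probabilities taken under the dataset containing $x$, the divergence $D$ that we must bound satisfies

$$D\le\mathbb E(1-e^\epsilon/\Lambda)_+\le\mathbb P[\Lambda>e^\epsilon].\tag{6}$$

Let $N_r$ and $N_\rho$ count the messages of users in $I$ that lie in $\mathbb B_r(x)$ and $\mathbb B_\rho(x)$. Define $N'_r$ and $N'_\rho$ in the same way for $x'$. Each of these counts, and also $k$, is a sum of $n-1$ independent Bernoulli variables. We never need independence between different counts.

**Condition (a).** Conceal only the blanket. Then $g_i\equiv1$ and all $w_j$ are equal. The counts $N_r$ and $N_r'$ have mean $\lambda=(n-1)tu\ge1296M\ge1$. Put $Z=1+|N_r-\lambda|+|N'_r-\lambda|$. By (5),

$$\frac1\Lambda\ge\min\Big\{1,\frac{N'_r}{1+N_r}\Big\}\ge1-\frac Z\lambda.$$

We have $e^\epsilon\le3$, $1-e^{-\epsilon}\ge\epsilon/2$, and $(\mathbb EZ^2)^{1/2}\le3\sqrt\lambda$. So (6) and the Cauchy–Schwarz inequality give

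$$D\le3\,\mathbb E\Big(\frac Z\lambda-\frac\epsilon2\Big)_+\le\frac9{\sqrt\lambda}\,\mathbb P[Z>\epsilon\lambda/2]^{1/2}.$$

If $\epsilon\le\delta$, then $\lambda\ge324\log2/\delta^2\ge81/\delta^2$, and so $D\le\delta$.

If $\epsilon>\delta$, then $\epsilon^2\lambda\ge324\log(2+\epsilon/\delta)\ge324$. In particular $1\le\epsilon\lambda/6$, so $Z>\epsilon\lambda/2$ forces one of the two counts to deviate from $\lambda$ by at least $\epsilon\lambda/6$. By (3),

$$D\le\frac{18}{\sqrt\lambda}e^{-\epsilon^2\lambda/216}\le\frac{\epsilon}{2+\epsilon/\delta}\le\delta.$$

**Two estimates for $\epsilon>1$.** Let $N$ be a sum of independent Bernoulli variables. Since $e^{-2L}\le\delta/8$ and $\ell\le\epsilon$, the bounds (3) imply

$$\mathbb EN\ge200L\quad\Longrightarrow\quad\mathbb P\big[|N-\mathbb EN|\ge\tfrac12\mathbb EN\big]\le\delta/8,\tag{7}$$

$$m\ge\max\{12L/\ell,\ e^{1+\epsilon/6}\,\mathbb EN\}\quad\Longrightarrow\quad\mathbb P[N\ge m]\le e^{-m\epsilon/6}\le\delta/8.\tag{8}$$

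In (8) we have $m\ge1$, so $N<m$ implies $1+N\le2m$. We also use the elementary inequalities $\epsilon^{2/3}\le2e^{\epsilon/6}$ and $\epsilon^{4/3}\le4.3\,e^{\epsilon/6}$.

**Condition (b).** Again conceal only the blanket. The counts $N_\rho$ and $N'_\rho$ have mean

$$\lambda=(n-1)tv=(n-1)\beta(t/\beta)^{1/\theta}\ge200L.$$

Since $u/v=\beta^s$, we have $\mathbb EN_r=\lambda\beta^s$, and (5) gives

$$\Lambda\le\max\Big\{1,\ \frac{1+N_r}{\beta^{1/\theta}N'_\rho}+\frac{1+N_\rho}{N'_\rho}\Big\}.$$

Observe that

$$\tfrac14\ge\beta\ge400A\ge400(\epsilon e^\epsilon)^{-2/3}\ge200e^{-5\epsilon/6}.$$

In particular $e^\epsilon\ge800$. Set $m=\lambda\beta^{1/\theta}e^\epsilon/8$. By (2), $\beta^{1/\theta}e^\epsilon\ge400/\ell$, so $m\ge12L/\ell$. Also $m/\mathbb EN_r=\beta e^\epsilon/8\ge25e^{\epsilon/6}$.

By (7) and (8), outside an event of probability at most $3\delta/8$ we have $N'_\rho\ge\lambda/2$, $1+N_\rho\le2\lambda$ and $1+N_r\le2m$. Then $\Lambda\le e^\epsilon/2+4\le e^\epsilon$, and (6) gives $D\le\delta$.

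**Condition (c).** Conceal the blanket and the outer cap. Now $g_i$ is proportional to $t+(\beta/v)\mathbf 1_{\mathbb B_\rho(x_i)}$. On $\mathbb Y$ it varies by a factor of at most

$$\kappa=1+\frac\beta{tv}=1+(\beta/t)^{1/\theta}\le2(\beta/t)^{1/\theta}.$$

We claim that $w_j\le\kappa w_{j'}$ for all $j\ne j'$. In a term of $w_j$, reassign the user who is mapped to $j'$ to the index $j$. This is a bijection onto the terms of $w_{j'}$, and it changes one factor by a ratio of at most $\kappa$. The claim follows, and so $w_j/\sum_{j'}w_{j'}\le\kappa/(k+1)$.

Since $h_x\le\kappa t+u^{-1}\mathbf 1_{\mathbb B_r(x)}$ and $h_{x'}\ge t$, we obtain

$$\Lambda\le\kappa+\frac{\kappa(1+N_r)}{t^{1/\theta}(k+1)}.\tag{9}$$

For the first term, $(\beta/t)^2\le\beta/(400A)\le1/(1600A)$. Hence $\kappa\le\sqrt{\ell e^\epsilon}/20\le e^\epsilon/20$.

For the second term, put

$$\lambda=(n-1)\beta\ge200L,\qquad m=\frac{\lambda}{16}\,(t^2/\beta)^{1/\theta}e^\epsilon\ \ge\ \frac{25\lambda}{\ell}\ \ge\ \frac{12L}{\ell}.$$

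We have $\mathbb Ek\ge\lambda$ and $\mathbb EN_r\le(n-1)(\beta u/v+tu)\le2\lambda\beta^s$. The hypotheses give $\beta\le t^2/A\le(\ell e^{-\epsilon})^\theta$. Since $s\theta\ge1/3$, it follows that $\beta^s\le(\epsilon e^{-\epsilon})^{1/3}$. Thus

$$\frac m{\mathbb EN_r}\ge12.5\,\epsilon^{-4/3}e^{\epsilon/3}\ge\frac{12.5}{4.3}\,e^{\epsilon/6}\ge e^{1+\epsilon/6}.$$

By (7) and (8), outside an event of probability at most $\delta/4$ we have $k\ge\lambda/2$ and $1+N_r\le2m$. The second term of (9) is then at most $8m(\beta/t^2)^{1/\theta}/\lambda=e^\epsilon/2$. So $\Lambda\le e^\epsilon$, and (6) gives $D\le\delta$. ∎

### A.2 Proof of Theorem 5.5

Let $C=2592\cdot1600$ and $c_0=1/(4C)$. If $\Psi>c_0$, the constant report $0$ has error at most $1\le4C\Psi$.

Assume $\Psi\le c_0$. By Theorem 5.2, it suffices to find private admissible parameters with $t\le C\Psi$. This inequality already ensures $t\le1/4$.

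For $\epsilon>1$, call $\beta=0$, $t=2e^{-\theta\epsilon}$ the *local choice*. When admissible, it is $\epsilon$-LDP by Theorem 5.2, since $1+e^\epsilon/2\le e^\epsilon$. The following cases are exhaustive. In the last three, $\epsilon>1$ and $\delta>0$.

**Case 1: $\epsilon\le1$.** Since $\Psi<1$, we have $\delta>0$ and $\Psi=(M/n)^\theta$. Take $\beta=0$ and $t=2592\Psi$, and apply condition (a).

**Case 2: $\epsilon>1$ and $\delta=0$.** The local choice has $t=2\Psi$.

**Case 3: $\tau\le A$ and $A>1/1600$.** Take $\beta=0$ and $t=2592\tau^\theta\le C\Psi$. At budget $1$ we have $M\le\log(2+1/\delta)\le L$. So condition (a) gives $(n,1,\delta)$-privacy, which suffices.

**Case 4: $(\tau/A)^\theta\le1/4$ and $A\le1/1600$.** Take $\beta=400A$ and $t=400\Psi=\beta(\tau/A)^\theta$. These are admissible, and $n\beta(t/\beta)^{1/\theta}=400L$. So condition (b) holds.

**Case 5: $(\tau/A)^\theta>1/4$.** Let $\bar\tau=\max\{\tau,A\}$. By (1),

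$$\Psi\ge\tfrac14\min\{\sqrt{\bar\tau A},\ e^{-\theta\epsilon}\}.$$

If $1600\sqrt{\bar\tau A}>e^{-\theta\epsilon}$, the local choice has $t\le12800\Psi$.

Otherwise take $t=1600\sqrt{\bar\tau A}\le6400\Psi$ and $\beta=6400\bar\tau$. Then $t\le e^{-\theta\epsilon}$, $t^2=400A\beta$, $4t\le\beta$ and $n\beta\ge400L$. Moreover $\beta=t^2/(400A)\le(\ell e^{-\epsilon})^\theta/400\le1/4$. So the parameters are admissible and condition (c) holds.

The theorem follows with $C_1=72C$. ∎

## Appendix B. Proof of Error Lower Bounds

We may assume $\delta>0$. Indeed, pure privacy implies approximate privacy for every $\delta>0$, and for all small enough $\delta$ the rate $\Psi$ equals its value at $\delta=0$.

By post-processing, we may replace each message by its image under $f$. Let $P_a$ be the law of $f(\mathcal R(a))$, and let $\mathsf e(a)=\int\|y-a\|^q\,dP_a(y)$. Set

$$c=10^{-13},\qquad T=c\Psi,\qquad r=T^{1/q}\le1/20.$$

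In Sections B.1–B.3 we assume $\mathbb E\,\mathsf e(U)\le T/4096$ and derive a contradiction. This proves Theorem 5.4 with $c_1=c/4096$.

### B.1 Choosing Three Inputs

**Lemma B.1.** For every $\rho\in(0,1/20]$, there are $x,x',z\in\mathbb X$ at pairwise distance at least $1/8$ such that, with $H=\mathbb B_r(x)$:

1. $P_a(\mathbb R^d\setminus\mathbb B_\omega(a))\le T/(256\,\omega^q)$ for all $\omega>0$ and $a\in\{x,x',z\}$. In particular, $P_x(H)\ge255/256$.
2. $P_z(H)\le T^{1/\theta}$ and $P_{x'}(H)\le T^{1/\theta}$.
3. $P_z(\mathbb B_\rho(x'))\le T\rho^d$ and $P_{x'}(\mathbb B_\rho(z))\le T\rho^d$.

*Proof.* Draw the three points independently and uniformly from $\mathbb X$. A uniform point lies in a given ball of radius $\omega$ with probability at most $\omega^d$. Thus the separation fails with probability at most $3/8$.

By Markov's inequality, each point has $\mathsf e(a)\le T/256$ except with probability $1/16$. This bound implies item 1.

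Let $a,b$ be two of the three points, and let $\omega\le1/20$. If $\|a-b\|\ge1/8$, then every $y\in\mathbb B_\omega(b)$ has $\|y-a\|\ge1/16$. Integrating over $b$ first gives

$$\mathbb E\big[P_a(\mathbb B_\omega(b))\,\mathbf 1_{\|a-b\|\ge1/8}\big]\le\omega^d\,\mathbb E\,P_a\{y:\|y-a\|\ge1/16\}\le256\,\omega^d\,\mathbb E\,\mathsf e(a)\le\frac{T\omega^d}{16}.$$

Note that $Tr^d=T^{1/\theta}$. So for each of the four inequalities in items 2 and 3, the probability that it fails while the points are separated is at most $1/16$. The total failure probability is at most $3/8+3/16+4/16<1$. ∎

Balls of radius at most $1/20$ around the three points are pairwise disjoint.

### B.2 Small Budgets

Let $\epsilon\le1$, and take $x,z,H$ from Lemma B.1 with any $\rho$. Put $p=P_z(H)$, $a=P_x(H)$, $\lambda=np$ and $\sigma^2=np(1-p)$. Then $p\le c\min\{1,M/n\}$. Hence $\sigma^2\le cM$ and $a-p\ge0.99$.

Let $K$ count the messages in $H$. We compare the datasets $(z,z,\dots,z)$ and $(x,z,\dots,z)$. The event $K=0$ has probability at least $1-\lambda$ under the first and at most $1/256$ under the second. Privacy gives $1-\lambda\le e/256+1/2$. Thus $\lambda\ge0.48$ and $\sigma\ge2/3$.

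Under the first dataset, $K\sim\mathrm{Bin}(n,p)$. The likelihood ratio of its law under the second dataset to its law under the first is

$$\frac{aK}{np}+\frac{(1-a)(n-K)}{n(1-p)}=1+\frac{(a-p)(K-\lambda)}{\sigma^2}.$$

Let $k_0=\lceil\lambda+\sigma+2\epsilon\sigma^2\rceil$. Since $e^\epsilon\le1+1.72\epsilon$, the ratio is at least $e^\epsilon+0.99/\sigma$ whenever $K\ge k_0$.

We have $\lambda\le k_0\le7\lambda\le n(1-p)$ and $(k_0-\lambda)/\sigma\le2.5+2\epsilon\sigma$. Apply privacy to the event $K\ge k_0$. By (4) and the bound $1-\Phi(b)\ge e^{-(b+1)^2/2}/\sqrt{2\pi}$ for $b\ge0$,

$$\delta\ \ge\ \frac{0.99}{\sigma\sqrt{2\pi}}\,e^{-(3.5+2\epsilon\sigma)^2/2}\ \ge\ \frac{0.99\,e^{-12.25}}{\sigma\sqrt{2\pi}}\,e^{-4\epsilon^2\sigma^2}\ \ge\ \frac{10^{-6}}{\sigma}\,e^{-4\epsilon^2\sigma^2}.$$

On the other hand, put $w=\epsilon/\delta$. From $\sigma^2\le cM$ we get

$$\delta\sigma e^{4\epsilon^2\sigma^2}\le\frac{\sqrt{c\log(2+w)}}{1+w}\,(2+w)^{4c}\le\sqrt c\,\frac{2+w}{1+w}\le2\sqrt c<10^{-6}.$$

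This is a contradiction.

### B.3 Large Budgets

The next lemma describes the test. It asks for exactly $j+1$ messages in a set $H$, suitably padded, and for none in a set $F$. The lemma uses privacy alone.

**Lemma B.2.** Let $(P_a)_{a\in\mathbb X}$ be $(n,\epsilon,\delta)$-private with $\delta\in(0,1/2]$, and let $H,F,G$ partition the message space. Suppose that $p>0$, $p+\xi\le1/2$, and

$$P_x(H)\ge\tfrac{255}{256},\qquad P_z(H),\,P_{x'}(H)\le p,\qquad P_z(F)\le\xi,\qquad P_{x'}(G)\le\zeta.$$

If an integer $j\in[0,n-1]$ satisfies $\binom{n-1}jp^je^{-2n(p+\xi)}\ge e^{-L/4}$, then

$$e^\epsilon p\Big(3+\frac{2n\zeta}{j+1}\Big)\ge\frac14.$$

*Proof.* Post-process the messages as follows. Label every message in $H$ a *hit*. Label each message in $G$ a hit independently with probability $(p-P_z(H))/P_z(G)\le2p$, and label it *neutral* otherwise. Messages in $F$ receive neither label.

A user holding $z$ produces a hit with probability exactly $p$, and a neutral message with probability

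$$p_0\ge1-p-\xi\ge\max\{1/2,\ e^{-2(p+\xi)}\}.$$

A user holding $x'$ produces a hit with probability at most $3p$, and a neutral message with probability at most $\zeta$. Put

$$W=\binom{n-1}jp^jp_0^{\,n-1-j}\ \ge\ e^{-L/4}=(\delta/2)^{1/4}\ \ge\ \sqrt\delta.$$

Consider the event that $j+1$ messages are hits and all others are neutral. Under $(x,z,\dots,z)$ its probability is at least $\frac{255}{256}W$. Under $(x',z,\dots,z)$ its probability is at most

$$3pW+\zeta\,\frac{(n-1-j)p}{(j+1)p_0}\,W\ \le\ pW\Big(3+\frac{2n\zeta}{j+1}\Big).$$

Apply privacy and divide by $W$. The claim follows because $\frac{255}{256}-\sqrt\delta\ge\frac14$. ∎

Now let $\epsilon>1$, and set $p=c\Psi^{1/\theta}\ge T^{1/\theta}$. By (2), $e^\epsilon p\le c$.

**Step (1): choosing the sets.** We construct a partition and bounds $\xi,\zeta$ as in Lemma B.2, together with a number $0<\tau'\le\min\{\tau,1\}$, such that

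$$\xi\le400c\tau',\qquad ce^{-2\epsilon}\tau'\le p\le c\tau',\qquad e^\epsilon p\zeta\le400c^2\tau'/\ell.\tag{10}$$

In both cases below $\rho^q\le1/400$, so $\rho\le1/20$. We take $x,x',z,H$ from Lemma B.1 for that $\rho$. The conditions on $H$ then hold by items 1 and 2.

*Suppose $\tau\le A$.* Here $\Psi=A(\tau/A)^\theta$ and $p=c\tau A^s$. Set $\tau'=\tau$ and $\rho^q=(\tau/A)^\theta/400$. Take $F=\mathbb B_\rho(x')$, and let $G$ be the complement of $H\cup F$. By items 3 and 1, we may take

$$\xi=T\rho^d\le cA(\tau/A)^{\theta+s\theta}=c\tau,\qquad \zeta=T/\rho^q=400cA.$$

Since $A^{1/\theta}\le A^s\le1$ and $p\zeta=400c^2\tau A^{1/\theta}$, the bounds (10) follow from (2).

*Suppose $\tau>A$.* Here $\Psi\ge A$. Set $\tau'=\Psi^2/A$. Then $\Psi\le\tau'\le\tau$ and $\tau'\le(\ell e^{-\epsilon})^\theta\le1$. Set $\rho^q=A/(400\Psi)$. Take $G=\mathbb B_\rho(z)$, and let $F$ be the complement of $H\cup G$. By items 1 and 3, we may take

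$$\xi=T/\rho^q=400c\tau',\qquad \zeta=T\rho^d\le c\Psi(A/\Psi)^s.$$

We have $cA^{1/\theta}\le p\le c\Psi\le c\tau'$ and $p\zeta\le c^2\Psi^2A^s=c^2\tau'A^{1/\theta}$. Again (10) follows from (2).

**Step (2): choosing the number of hits.** Let $L'=n\tau'\le L$ and $j=\lfloor cL'/\epsilon\rfloor\le cn<n$. If $j\ge1$, then $n\ge2$, and (10) gives

$$\frac{(n-1)p}{j}\ge\frac p{2c\tau'}\ge\frac{e^{-2\epsilon}}2\ge e^{-3\epsilon}.$$

Using $\binom{n-1}j\ge((n-1)/j)^j$, we get $\binom{n-1}jp^j\ge e^{-3\epsilon j}\ge e^{-3cL}$. This bound also holds for $j=0$.

By (10), $p+\xi\le401c\le1/2$ and $2n(p+\xi)\le802cL$. Since $805c\le1/4$, Lemma B.2 applies.

**Step (3): the contradiction.** We have $j+1\ge\max\{1,cL'/\epsilon\}\ge cL'/\ell$, because $\ell\in\{\epsilon,L\}$ and $L'\le L$. Lemma B.2 and (10) now give

$$\frac14\ \le\ 3c+\frac{800c^2L'/\ell}{cL'/\ell}=803c,$$

which is false. This completes the proof of Theorem 5.4. ∎

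### B.4 Proof of Theorem 5.1

In this subsection, $r$ and $\gamma$ are the parameters of Minkowski Response, $\theta=2/(d+2)$, and $T=r^2+\gamma$. At input $0$, the error is at least

$$\mathbb E\|y\|_2^2=\frac d{d+2}\big((1-\gamma)r^2+\gamma(1+r)^2\big)\ge T/3.$$

Suppose that $T\le c\min\{\tau^\theta,(ne^\epsilon)^{-2/(d+4)},e^{-\theta\epsilon}\}$. Let $x$ be a unit vector, $x'=-x$ and $z=0$. Since $r\le\sqrt c$, their caps are disjoint.

Apply Lemma B.2 to the messages $y$, which are an invertible rescaling of the reports. Use $H=\mathbb B_r(x)$ and $F=\mathbb B_r(x')$, and let $G$ be the rest of the space. A user lands in their own cap with probability at least $1-T$. A user lands in either of the other two caps with probability at most $\gamma r^d\le T^{1/\theta}$ each.

We may therefore take $p=\xi=T^{1/\theta}$ and $\zeta=T$. Since $4np\le4cL\le L/4$, the lemma applies with $j=0$. It gives

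$$\frac14\le3e^\epsilon T^{(d+2)/2}+2ne^\epsilon T^{(d+4)/2}\le5c,$$

a contradiction. ∎
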